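# Loss Values Save Data Passes: Tight Sample Complexity of Decentralized Nonconvex Finite-Sum Optimization with Unknown Smoothness Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient tables allow decentralized nonconvex methods to avoid periodic passes over the whole dataset. We ask how many passes are unavoidable when the samples have different smoothness constants and nobody knows which sample has which. We determine the minimax sample complexity for every list of constants, up to universal factors and without logarithmic loss. The answer depends on whether the oracle returns loss values along with gradients. With $N$ samples, values can save a factor of order $\sqrt N$, and never more. Both optimal rates are attained by a table-based decentralized method that is given no smoothness information. The lower bounds hold for all randomized algorithms, even those that are given the unordered list of constants.

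## Introduction

Suppose that $K$ workers in a connected network hold $n$ samples each. With $N=Kn$ and a single index for the samples, their common problem is

$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^K\frac1n\sum_{i=1}^n f_i^{(k)}(x)=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

Each $f_i$ is $L_i$-smooth and possibly nonconvex, and $F(0)-\inf F\le\Delta$. The goal is a point with $\|\nabla F(x)\|\le\epsilon$.

DGET (Sun, Lu, and Hong 2020) and GT-SARAH (Xin, Khan, and Kar 2022) solve (1) with recursive gradient estimators, which they reset by periodic full gradients. Zhan, Wu, and Gao (2022) identified these resets as a source of wasted samples, and their method EDSGD replaces them with a table holding one gradient per sample. When all $L_i$ equal $L$, the optimal sample complexity is now known to be $\Theta(N+\sqrt N L\Delta/\epsilon^2)$ (Peng, Tang, and Jia 2026). Methods that use resets already attain it.

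The question changes when the $L_i$ differ. A table can then refresh sensitive samples often and the others rarely, provided that it can tell them apart. However, a loss may look flat for a long time and then begin to vary. Noticing this requires looking at samples that appear irrelevant. How much of this work is necessary?

The answer is expressed through

$$\ell_i=\frac{L_i\Delta}{N\epsilon^2},\qquad \Lambda=\sum_i\ell_i,\qquad A=\Big(\sum_i\ell_i^{2/3}\Big)^{3/2},\tag{2}$$

and two *pass numbers*,

$$\begin{aligned}H_{\rm val}&=\min\Big\{R\ge1:\ \sum_i\min\{\ell_i^2/R^2,\ 1\}\le R\Big\},\\ H_{\rm grad}&=\min\Big\{R\ge1:\ \sum_i\min\{\ell_i^2/R^2,\ \ell_i/R\}\le R\Big\}.\end{aligned}\tag{3}$$

Our contributions are as follows.

- We prove that the minimax sample complexity is $\Theta(A+NH_{\rm grad})$ when queries return gradients, and $\Theta(A+NH_{\rm val})$ when they also return values. This holds for every list $(L_i)$ once $\Lambda$ exceeds a universal constant.
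- We give a decentralized method that attains both rates knowing only $N$, $\Delta$ and $\epsilon$.
- We show that loss values give a polynomial saving in a dimension-free setting. The saving disappears when each sample's constant is known.

| Method | Samples | Communication rounds | Smoothness input |
|---|---|---|---|
| EDSGD (Zhan, Wu, and Gao 2022)* | $O\big(\frac{\sqrt N L_{\max}E}{1-\lambda}\big)$ | $O\big(\frac{L_{\max}E}{1-\lambda}\big)$ | $L_{\max}$ |
| Luo et al. (2022) | $O(N+\sqrt N\bar L_2E)$ | $\tilde O\big(\frac{\bar L_1E}{\sqrt{1-\lambda}}\big)$ | $\bar L_1,\bar L_2$ |
| Importance-sampled PAGE (Tyurin et al. 2022) | $O(N+\sqrt N\bar L_1E)$ | centralized | every $L_i$ |
| This paper, gradients | $\Theta(\sqrt N\bar L_{2/3}E+NH_{\rm grad})$ | $\tilde O\big(\frac{\bar L_1E}{\sqrt{1-\lambda}}\big)$† | none |
| This paper, gradients and values | $\Theta(\sqrt N\bar L_{2/3}E+NH_{\rm val})$ | $\tilde O\big(\frac{\bar L_1E}{\sqrt{1-\lambda}}\big)$† | none |

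Table 1: Bounds expressed through the individual constants. Here $E=\Delta/\epsilon^2$, $\bar L_p=(\frac1N\sum_iL_i^p)^{1/p}$, and $1-\lambda$ is the spectral gap. Note that $A=\sqrt N\bar L_{2/3}E$. *As stated by its authors; the guarantee also involves the initial sample gradients. †This round count uses knowledge of $\bar L_1$; see Remark 1.

## Related Works

**Variance reduction.** Our estimator combines the table of SAGA (Defazio, Bach, and Lacoste-Julien 2014), the recursive differences of SARAH (Nguyen et al. 2017), and the normalized steps of SPIDER (Fang et al. 2018). Tables and recursive differences were previously combined in ZeroSARAH (Li, Hanzely, and Richtárik 2021), which underlies EDSGD, and in SILAGE (Sokolov, Condat, and Richtárik 2026). DESTRESS (Li, Li, and Chi 2022) and Luo et al. (2022) attain on networks the sample complexity of SPIDER and PAGE (Li et al. 2021). Some of these works exploit mean-square smoothness or similarity between samples. Such refinements are not comparable with our bounds, which use only the $L_i$.

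**Unequal or unknown constants.** Horváth and Richtárik (2019) and Tyurin et al. (2022) sample according to known $L_i$. AdaSpider (Kavis et al. 2022) adapts its step size to an unknown common constant. Sampling from running estimates of the $L_i$ was proposed by Schmidt, Le Roux, and Bach (2017). Borsos, Krause, and Levy (2018) learn a sampling distribution with regret guarantees. Carmon and Hinder (2024) study the price of unknown parameters in stochastic convex optimization. None of these works determines the cost of locating the sensitive samples in (1).

**Lower bounds.** Zhou and Gu (2019) left a factor $\sqrt N$ open under individual smoothness. Peng, Tang, and Jia (2026) closed it for equal constants, and theirs is the closest earlier result. We use a different construction. From previous work we take chains, flat regions, random rotations and bounded radial maps (Woodworth and Srebro 2016; Carmon et al. 2020; Arjevani et al. 2023). Chewi, Bubeck, and Salim (2023) showed that values help in finding stationary points in one dimension. The first stage of our staircase construction is their periodic function with a hidden rise.

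## Audited Table Descent Method

**Assumption 1.** Each $\nabla f_i$ is $L_i$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** The network has a symmetric doubly stochastic mixing matrix $W$ whose second largest eigenvalue modulus is $\lambda<1$. In one round, neighbors may exchange $O(1)$ vectors.

From now on we replace $f_i(x)$ by $f_i(\Delta x/\epsilon)/(N\Delta)$. After this change, $F=\sum_if_i$, each $f_i$ is $\ell_i$-smooth, the gap is at most $1$, and the goal is $\|\nabla F(x)\|\le1$. Write $\operatorname{dir}(v)=v/\|v\|$, with $\operatorname{dir}(0)=0$.

The method runs in epochs of $\tau$ steps. During an epoch, sample $i$ has a fixed rate $r_i\ge1$. With $\delta_{i,t}=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$, its table entry is

$$v_{i,t}=\begin{cases}\nabla f_i(x_t),&\text{if }\lceil\tau/r_i\rceil\text{ divides }t\quad\text{(a refresh)},\\ v_{i,t-1}+\xi_{i,t}\,\delta_{i,t}/p_i,&\text{otherwise.}\end{cases}\tag{4}$$

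Here $p_i=r_i/\tau$, and the $\xi_{i,t}$ are independent Bernoulli$(p_i)$ variables. The second case occurs only if $r_i<\tau$, and $\delta_{i,t}$ is computed only if $\xi_{i,t}=1$. Put

$$v_t=\sum_iv_{i,t},\qquad e_{i,t}=v_{i,t}-\nabla f_i(x_t),\qquad e_t=\sum_ie_{i,t}.$$

Each sample keeps a *record* $m_i$ of the largest gradient change observed so far, and this record sets its rate. When values are available, each epoch is also audited at a random checkpoint $t^*$. For step length $\eta$, the audit assigns sample $i$ the *blame*

$$b_i=\frac{f_i(x_\tau)-f_i(x_0)}{\tau\eta}+\frac1\tau\sum_{t<\tau}\langle v_{i,t},\operatorname{dir}(v_t)\rangle+\langle e_{i,t^*},\operatorname{dir}(e_{t^*})\rangle.\tag{5}$$

The first two terms compare the change in $f_i$ with the change predicted by the table. The last is the sample's share of the gradient error.

**Algorithm 1: Audited Table Descent**

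**Input:** integers $R,\tau\ge1$. Set $\theta=1/200$, $\eta=\theta/(R\tau)$ and $J=R/\theta^2$. Start with anchor $0$ and $m_i=c_i=Y_i=0$.

**For** epochs $j=1,\dots,J$:

1. Let $x_0$ be the anchor. Set $r_i=1+N^{1/3}m_i^{2/3}+c_iN/R$. Draw $t^*$ uniformly from $\{0,\dots,\tau-1\}$.
2. For $t=0,\dots,\tau-1$, apply (4) and set $x_{t+1}=x_t-\eta\operatorname{dir}(v_t)$. Whenever $\xi_{i,t}=1$, set $m_i\leftarrow\max\{m_i,\|\delta_{i,t}\|/(R\eta)\}$.
3. *Gradient version:* move the anchor to $x_\tau$.
4. *Value version:* query all samples at $x_{t^*}$ and $x_\tau$, and compute (5).
   - If $Y_i+b_i\le1$ for all $i$, **accept**. Move the anchor to $x_\tau$ and set $Y_i\leftarrow Y_i+b_i$ for all $i$.
   - Otherwise **reject** and keep the anchor. Choose one violating $i$ and **promote** it by setting $c_i\leftarrow c_i+1$ and $Y_i\leftarrow0$.

**Output:** the point $x_{t^*}$ of a uniformly random epoch.

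Below, ${\rm o}\in\{{\rm grad},{\rm val}\}$ denotes the oracle and the corresponding version of the method.

**Theorem 1.** *For any $R$ and $\tau$, Algorithm 1 makes $O(NR+(NR)^{1/3}A^{2/3})$ queries in expectation. If $R\ge\max\{H_{\rm o},A/N\}$ and $\tau\ge\Lambda/R$, its output satisfies $\|\nabla F\|\le1$ with probability at least $3/4$.*

*Consequently, run it with $\tau=N$ and $R=1,2,4,\dots$, testing each output with one full gradient. This finds a point with $\|\nabla F\|\le1$ in $O(A+NH_{\rm o})$ expected queries and uses no information about $\ell$.*

For the converse, let $\mathcal F(\ell)$ consist of the sums with gap at most $1$ whose components are $\ell_1,\dots,\ell_N$-smooth *in some order*. Let $Q_{\rm o}(\ell)$ be the least $Q$ such that, in every dimension, some randomized algorithm with at most $Q$ queries succeeds with probability at least $1/2$ on every member of $\mathcal F(\ell)$. The algorithm may depend on $\ell$, query any sample at any point, and communicate for free.

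**Theorem 2.** *There are universal constants $c,C_0>0$ such that, for all $N\ge2$ and all $\ell\in[0,\infty)^N$ with $\Lambda\ge C_0$,*

$$Q_{\rm grad}(\ell)\ge c\,(A+NH_{\rm grad}),\qquad Q_{\rm val}(\ell)\ge c\,(A+NH_{\rm val}).$$

By Markov's inequality, Theorem 1 matches both bounds. Some condition on $\Lambda$ is needed, because the origin already solves the problem when $\Lambda\le1/2$.

**Remark 1 (Communication complexity).** Table entries, records and rates stay with the worker that owns the sample. Each step needs one global sum, and each epoch needs $O(1)$ further aggregations. We perform these exactly on a breadth-first spanning tree.

The tree has depth $O(\log K/\sqrt{1-\lambda})$. Indeed, a Chebyshev polynomial in $W$ of that degree is within $1/(2K)$ of the averaging matrix, so it has no zero entry.

If $\bar L_1$ is known, take $\tau=\lceil\Lambda/R\rceil$. A run then has $O(\Lambda+R)$ steps. Since $\max\{H_{\rm o},A/N\}\le\Lambda$ for $\Lambda\ge1$, the doubling scheme uses $O(\Lambda\log(2\Lambda)\log K/\sqrt{1-\lambda})$ expected rounds. Its sample complexity is unchanged.

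**Remark 2 (Sample complexity).** From (3),

$$H_{\rm val}\le H_{\rm grad}\le\max\big\{1,\ \min\{\Lambda^{1/2},\|\ell\|_2^{2/3}\}\big\}.$$

Also $A\le\sqrt N\Lambda\le N\|\ell\|_2$. Our bounds are therefore never worse than the uniform-sampling bound $N+N\|\ell\|_2$. For $\Lambda\ge N$, they are never worse than the importance-sampling bound $N+\sqrt N\Lambda$, which requires every $L_i$.

If only the mean constant $\bar L_1$ is constrained, the minimax complexity for either oracle is

$$\Theta\Big(\frac{\sqrt N\,\bar L_1\Delta}{\epsilon^2}+\frac{N\sqrt{\bar L_1\Delta}}{\epsilon}\Big).$$

Equal constants force the first term. The second dominates only when $\Lambda\le N$, and is then forced by $\lfloor\sqrt\Lambda\rfloor$ samples with $\ell_i=\sqrt\Lambda$.

**Remark 3 (The benefit of values).** For $\ell=(N,0,\dots,0)$ we get $Q_{\rm val}=\Theta(N)$ and $Q_{\rm grad}=\Theta(N^{3/2})$. This ratio has the largest possible order, because $N\sqrt\Lambda\le\sqrt N(N+A)$.

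Suppose instead that each sample's constant is known. Initializing $m_i=\ell_i/R$ makes the error $e''$ in the proof below vanish, so $O(N+A)$ gradients suffice. Steps 1 and 2 of the proof of Theorem 2 match this even with values. Thus the extra passes, and the benefit of values, both come from not knowing which sample has which constant.

## Theoretical Analysis

### The upper bounds

Put $q_i=\ell_i/R$, so that $m_i\le q_i$ at all times. Let $\operatorname{av}$ denote the average over $t=0,\dots,\tau-1$. Let $\mathbb E_j$ denote expectation given the history before epoch $j$.

Define $\sigma_{i,t}=\|\delta_{i,t}\|/(R\eta)\le q_i$ at steps that are not refreshes of $i$, and $\sigma_{i,t}=0$ at refreshes. Let $\mathcal W_i(t)$ be the set of steps after the latest refresh of $i$, up to and including $t$. Then

$$e_{i,t}=\sum_{s\in\mathcal W_i(t)}(\xi_{i,s}/p_i-1)\,\delta_{i,s}.\tag{6}$$

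**Lemma 1.** *Replace each $\delta_{i,s}$ in (6) by a bounded vector that is determined before the coins of step $s$ are drawn. Let $\tilde e$ and $\tilde\sigma$ be the resulting versions of $e$ and $\sigma$. Then $\mathbb E_j\langle\tilde e_{i,t},\tilde e_{i',t}\rangle=0$ for $i\ne i'$, and*

$$\mathbb E_j\operatorname{av}\|\tilde e_{i,t}\|^2\le\frac{\theta^2}{r_i^2}\,\mathbb E_j\operatorname{av}\tilde\sigma_{i,t}^2,\qquad \mathbb E_j\operatorname{av}\|\tilde e_{i,t}\|\le\frac{2\theta}{r_i}\,\mathbb E_j\operatorname{av}\tilde\sigma_{i,t}.$$

*Proof.* If $r_i\ge\tau$, then $\tilde e_{i,t}=0$. Otherwise $\xi_{i,s}/p_i-1$ has mean zero, second moment at most $1/p_i$, and first absolute moment at most $2$. It is independent of the past and of the other coins of step $s$. Hence summands with different pairs $(i,s)$ are orthogonal in expectation.

Each $s$ belongs to at most $\lceil\tau/r_i\rceil-1\le1/p_i$ of the sets $\mathcal W_i(t)$. Sum over $t$ and use $R\eta/p_i=\theta/r_i$. ∎

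The next lemma charges variation above the record to growth of the record.

**Lemma 2.** *Let $m_i$ and $m_i^+$ be the records at the start and end of epoch $j$. For $\beta\in\{1,2\}$,*

$$\mathbb E_j\operatorname{av}(\sigma_{i,t}^\beta-m_i^\beta)_+\le2\,\mathbb E_j\big[(m_i^+)^\beta-m_i^\beta\big].$$

*Proof.* We may assume $r_i<\tau$. Let $M_t$ be the $\beta$-th power of the record just before step $t$. Then

$$(\sigma_{i,t}^\beta-m_i^\beta)_+\le(\sigma_{i,t}^\beta-M_t)_++(m_i^+)^\beta-m_i^\beta.$$

The conditional mean of $M_{t+1}-M_t$ is $p_i(\sigma_{i,t}^\beta-M_t)_+$. Average over $t$ and use $p_i\tau\ge1$. ∎

**Proof of Theorem 1.**

*Cost.* An epoch makes at most $4\sum_ir_i+2N$ queries in expectation. It produces at most one promotion, so

$$\sum_ir_i\le N+N^{1/3}(A/R)^{2/3}+JN/R.$$

This proves the first claim.

Now assume the conditions on $R$ and $\tau$. They give $\sum_iq_i\le(\sum_iq_i^{2/3})^{3/2}\le N$ and $\Lambda\eta\le\theta$. At the start of every epoch,

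$$\sum_i m_i^2/r_i^2\le N^{-2/3}\sum_iq_i^{2/3}\le1.\tag{7}$$

*Gradient version.* Write $\delta_{i,s}=\delta'_{i,s}+\delta''_{i,s}$. Here $\delta'_{i,s}$ is the projection onto the ball of radius $R\eta m_i$, and $m_i$ is the record at the start of the epoch. This splits (6) into $e'_{i,t}+e''_{i,t}$, with $\sigma'_{i,t}\le m_i$ and $\sigma''_{i,t}=(\sigma_{i,t}-m_i)_+$.

Evaluate the errors at a uniformly random step of the whole run. Lemma 1 and (7) give $\mathbb E\|\sum_ie_i'\|^2\le\theta^2$.

For $e''$, use $(\sigma-m)_+^2\le(\sigma^2-m^2)_+$, apply Lemmas 1 and 2, and telescope the records over the epochs. Since $J\ge R\ge H_{\rm grad}$,

$$\mathbb E\Big\|\sum_{q_i\le1}e_i''\Big\|^2\le\frac{2\theta^2}J\sum_{q_i\le1}q_i^2\le2\theta^2,\qquad \sum_{q_i>1}\mathbb E\|e_i''\|\le\frac{4\theta}J\sum_{q_i>1}q_i\le4\theta.$$

Therefore $\mathbb E\|e\|\le7\theta$. Since $F$ is $\Lambda$-smooth,

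$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|e_t\|+\Lambda\eta^2/2.$$

Sum over all steps and use $J\tau\eta=1/\theta$. The output satisfies $\mathbb E\|\nabla F\|\le16\theta<1/4$, and Markov's inequality applies.

*Value version.* Let $I_j$ indicate that epoch $j$ is accepted, and let $b_{ij}$ be its blames. For that epoch, define

$$\gamma_j=\min\{\|\nabla F(x_{t^*})\|,1\},\qquad \zeta_j=\min\{\|v_{t^*}\|,1\}-\operatorname{av}\min\{\|v_t\|,1\}.$$

The checkpoint is independent of the epoch's trajectory, so $\mathbb E\zeta_j=0$. Summing (5) over $i$ gives

$$\frac{F(x_0)-F(x_\tau)}{\tau\eta}+\sum_ib_{ij}=\operatorname{av}\|v_t\|+\|e_{t^*}\|\ge\gamma_j-\zeta_j.$$

The decreases of $F$ in accepted epochs telescope. In rejected epochs we use $\gamma_j-\zeta_j\le2$. Hence

$$\mathbb E\sum_j\gamma_j\le\theta J+\mathbb E\sum_{i,j}I_jb_{ij}+2\,\mathbb E[\text{number of promotions}].\tag{8}$$

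A *cycle* of sample $i$ is a maximal run of epochs that begin with the same value of $c_i$. Within a cycle, $Y_i$ is the sum of the accepted blames and never exceeds $1$. Call the cycle *starved* if $q_i>1+c_iN/R$.

Since $R\ge H_{\rm val}$, at most $R$ samples have $q_i>1$. The number of starved cycles is therefore at most

$$\sum_{q_i>1}(1+q_iR/N)\le2R.$$

These cycles contribute at most $2R$ accepted blame and at most $2R$ promotions to (8).

It remains to treat the other cycles. In the rest of this argument, sums run only over pairs $(i,j)$ in cycles that are not starved. This property is determined before epoch $j$, and it implies $r_i\ge\max\{1,q_i\}$.

Let $s_{ij}^2=\mathbb E_j\operatorname{av}\|e_{i,t}\|^2$. Using $\sigma^2\le m^2+(\sigma^2-m^2)_+$, Lemmas 1 and 2, and (7), we obtain

$$\mathbb E\sum_{i,j}s_{ij}^2\le\theta^2J+2\theta^2\sum_{i=1}^N\min\{q_i^2,1\}\le3\theta^2J.\tag{9}$$

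By smoothness, $b_{ij}=\tilde b_{ij}+\rho_{ij}$, where $|\rho_{ij}|\le\ell_i\eta/2$ and

$$\tilde b_{ij}=\operatorname{av}\langle e_{i,t},\operatorname{dir}(v_t)\rangle+\langle e_{i,t^*},\operatorname{dir}(e_{t^*})\rangle.$$

We have $\mathbb E_j\tilde b_{ij}^2\le4s_{ij}^2$. Put $\mu_{ij}=\mathbb E_j[I_j\tilde b_{ij}]$. The signs $\varsigma_i=\operatorname{sign}\mu_{ij}$ are determined before the epoch, so orthogonality gives

$$\sum_i|\mu_{ij}|\le\mathbb E_j\Big|\sum_i\varsigma_i\tilde b_{ij}\Big|\le2\,\mathbb E_j\operatorname{av}\Big\|\sum_i\varsigma_ie_{i,t}\Big\|\le2\Big(\sum_is_{ij}^2\Big)^{1/2}.$$

Together with (9), this yields

$$\mathbb E\sum_{i,j}(|\mu_{ij}|+|\rho_{ij}|)\le(2\sqrt3+\tfrac12)\theta J\le4\theta J.\tag{10}$$

In particular, the expected accepted blame in these cycles is at most $4\theta J$.

To count their promotions, let $Z$ be the sum of $I_j\tilde b_{ij}-\mu_{ij}$ over a cycle. Let $V$ be the sum of $|\mu_{ij}|+|\rho_{ij}|$ over the same cycle. If the cycle ends with a promotion in epoch $j$, then $I_j=0$ and $1<\tilde b_{ij}+Z+V$. One of these three terms exceeds $1/3$, so

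$$1\le9\tilde b_{ij}^2+9Z^2+3V.$$

The partial sum of $Z$ in the current cycle is determined before each epoch. Cross terms therefore vanish, and $\mathbb E\sum_{\rm cycles}Z^2\le4\,\mathbb E\sum_{i,j}s_{ij}^2$. By (9) and (10), these cycles produce at most $(216\theta^2+12\theta)J$ promotions in expectation.

Substituting all four bounds into (8), with $R=\theta^2J$, gives

$$\frac1J\,\mathbb E\sum_j\gamma_j\le29\theta+438\theta^2<\frac14.$$

The left side bounds the probability that the output has $\|\nabla F\|>1$.

*Doubling.* Let $R^\star=\max\{H_{\rm o},A/N\}$. For $R\ge R^\star$, the choice $\tau=N$ is valid because $\Lambda\le A\le NR$. Each such run costs $O(NR)$ and fails with probability at most $1/4$, so their expected costs sum geometrically to $O(NR^\star)$. The earlier runs also cost $O(NR^\star)$ in total. ∎

### Tools for the lower bounds

Throughout, $C$ and $c$ denote positive universal constants. We construct random instances, so it suffices to consider deterministic algorithms that stop after $Q$ queries on every input.

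Suppose that $G=\sum_iG_i$ has gap at most $\mathcal G$ and that the target is $\|\nabla G\|\le\gamma$. The substitution

$$f_i(x)=G_i(\mathcal Gx/\gamma)/\mathcal G\tag{11}$$

produces the normalized problem. It multiplies all smoothness constants by $\mathcal G/\gamma^2$.

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\chi(u)=\psi(u+1)-\psi(u),\quad \omega(u)=\psi(u+1)-\psi(u-1),\quad \Phi(u)=\int_0^u\psi(4-|v|)\,dv.$$

The function $\chi$ vanishes outside $(-1,1)$, and its integer translates form a partition of unity. The function $\omega$ equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Finally, $0\le\Phi'\le1$, $\Phi'=1$ on $[-3,3]$, and $|\Phi|\le4$.

**Lemma 3.** *Let a target be uniform among $M$ candidates. Suppose that each probe tests at most one candidate, and that until the first hit the probes follow a sequence independent of the target. If $Q'$ is the number of probes, then $\Pr(\text{hit})\le2\,\mathbb EQ'/M$.*

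*Proof.* Suppose that the sequence contains $k$ distinct candidates. Then $\Pr(\text{hit})=k/M$, while $\mathbb EQ'\ge\frac1M\big(\sum_{j\le k}j+(M-k)k\big)\ge k/2$. ∎

### A clock with locks

The first construction has a public coordinate $t$, which serves as a clock. Samples hold hidden directions, called locks, that become visible during windows of clock time. The clock advances only after enough of the current locks have been found.

Formally, a *lock system* of length $T\ge1$ is a finite set of locks $\alpha$. Each has an owner in $[N]$, an amplitude $a_\alpha\in(0,1]$, and a window $[l_\alpha,l_\alpha+\tau_\alpha]$ with integer endpoints and $\tau_\alpha\ge1$. Its *weight* is $a_\alpha^2$. It is *live* at $t$ if $l_\alpha-\tau_\alpha<t<l_\alpha+2\tau_\alpha$. We require two properties.

- For each $s\in[T]$, the set $\mathcal A_s$ of locks whose windows contain $[s-1,s]$ has total weight $1$.
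- At every $t$, the live locks have total weight at most $3$.

The variables are $t$ and $w=(y,z)$, with one $y_\alpha$ per lock and $z\in\mathbb R^T$. For $s\in[T]$, put

$$\Psi_s=\psi(z_s-1),\qquad\Phi_s=\Phi(z_s)+4,\qquad\Gamma_s=\psi\Big(2\sum_{\alpha\in\mathcal A_s}a_\alpha^2\,\psi(y_\alpha/a_\alpha-1)-\tfrac12\Big).$$

Set $\Psi_s=1$ for $s\le0$, $\Psi_s=0$ for $s>T$, and $\Phi_0=0$. Let $\Xi(u)=\int_0^u\min\{v_+,M_0\}\,dv$. Define $g=g_0+\sum_\alpha g_\alpha$ by

$$\begin{aligned}g_0={}&\int_0^t\Big(1-2\sum_{s\in\mathbb Z}\chi(u-s)\Psi_s\Big)du+\kappa\sum_{s=1}^T\Xi(-z_s-1)+\kappa\sum_\alpha\Xi(|y_\alpha|-2a_\alpha)\\&-\kappa\sum_{s=1}^T\omega(t-s+1)\,\Gamma_s\,(\Psi_{s-1}+\Psi_s)(\Phi_{s-1}+\Phi_s),\\ g_\alpha={}&-\kappa\,a_\alpha\tau_\alpha\,\omega\big((t-l_\alpha)/\tau_\alpha\big)\,\Phi(y_\alpha/\tau_\alpha).\end{aligned}$$

We call the summands on the second line *gates*.

**Lemma 4.** *There are universal constants $M_0\ge2$ and $\kappa\in(0,1)$ for which the following hold.*

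1. *The function $g_0$ is $C$-smooth, and $g_\alpha$ is $Ca_\alpha/\tau_\alpha$-smooth. All their gradients are bounded.*
2. *$g(0)-\inf g\le CT$.*
3. *If $z_T\le1$ and $0\le\mu\le\kappa/32$, then $\|\nabla g(t,w)+\mu(0,w)\|>\kappa/8$.*

*Proof.* (1) The Hessian of the integral has a bounded diagonal. Its only other nonzero entries couple $t$ to at most two of the $z_s$, and these are bounded too. The $\Xi$ terms are separable and $1$-smooth.

The sum inside $\Gamma_s$ has gradient norm at most $C(\sum_{\mathcal A_s}a_\alpha^2)^{1/2}=C$ and a bounded diagonal Hessian. So each gate has universally bounded value, gradient and Hessian. At most three gates contribute at any $t$. The remaining claims follow by differentiation.

(2) We have $g(0)=0$. The integral is at least $-(T+1)$, and the gates contribute at least $-C$. For a live lock,

$$\kappa\,\Xi(|y_\alpha|-2a_\alpha)+g_\alpha\ge\kappa\big(\Xi(|y_\alpha|-2a_\alpha)-a_\alpha|y_\alpha|\big)\ge-\tfrac52\kappa a_\alpha^2.$$

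The live weight is at most $3$, and all remaining terms are nonnegative.

(3) Let $P=\nabla g+\mu(0,w)$ and suppose that $\|P\|\le\kappa/8$.

The gates and $g_\alpha$ together contribute to $P_\alpha$ a number in $[-C_1\kappa a_\alpha,0]$, where $C_1$ depends only on $\psi$. The $\Xi$ term and $\mu y_\alpha$ both have the sign of $y_\alpha$. Taking $M_0=C_1+2$, we get

$$|y_\alpha|\le(C_1+2)a_\alpha+|P_\alpha|/\kappa.$$

By Cauchy–Schwarz, $\sum_\alpha|\partial_tg_\alpha|\le C\kappa\sum_{\rm live}a_\alpha|y_\alpha|\le C\kappa$. The gates also contribute at most $C\kappa$ to $|\partial_tg|$. For small $\kappa$, the bound on $P_t$ therefore implies

$$\sum_s\chi(t-s)\Psi_s\in[1/4,3/4].$$

Since $\Psi_s=1$ for $s\le0$ and $\Psi_s=0$ for $s\ge T$, we have $t\in[s-1,s]$ for some $s\in[T]$. Moreover, $\Psi_{s-1}+\Psi_s\ge1/4$, and some $s'\in\{s-1,s\}$ has $\Psi_{s'}<1$. Thus $s'\ge1$ and $z_{s'}<2$.

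Consider $\alpha\in\mathcal A_s$ with $y_\alpha<2a_\alpha$. No term of $g$ has a positive derivative in $y_\alpha$. If $y_\alpha\ge-3a_\alpha$, then $g_\alpha$ contributes $-\kappa a_\alpha$. Otherwise the $\Xi$ term contributes at most $-\kappa a_\alpha$. In both cases $P_\alpha\le-\kappa a_\alpha/2$. Such locks therefore have total weight at most $1/16$, and $\Gamma_s=1$.

Every term of $g$ is nonincreasing in $z_{s'}$. If $z_{s'}\ge-3$, gate $s$ contributes at most $-\kappa/4$ to this derivative. Otherwise the $\Xi$ term contributes at most $-2\kappa$. The corresponding entry of $P$ is then at most $-\kappa/4+\kappa/16<-\kappa/8$, a contradiction. ∎

A lock is *touched* when its owner is queried at a point where the lock is live.

**Lemma 5.** *Fix a lock system, shares $\pi_i\ge0$ with $\sum_i\pi_i=1$, and a budget $Q$. There is a random sum $G=\sum_iG_i$ on $\mathbb R\times\mathbb R^d$, with gap at most $CT$, that has the following properties.*

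1. *The smoothness constant of $G_i$ is at most $C(\pi_i+\max_t\sum a_\alpha/\tau_\alpha)$, where the sum runs over the locks of $i$ that are live at $t$.*
2. *If $\pi_i=0$ and no lock of $i$ is live, then $G_i$ and $\nabla G_i$ vanish.*
3. *For any algorithm with $Q$ value-and-gradient queries, except with probability $1/100$, an output with $\|\nabla G\|\le\kappa/8$ implies*

$$\sum_{\alpha\ {\rm touched}}a_\alpha^2\tau_\alpha>T/4.\tag{12}$$

*Proof.* Let $D=\dim w$, and let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns. For a radius $\varrho$, put $\Pi(x)=x\,(1-\psi(\|x\|/\varrho-2))$ and $w(x)=U^\top\Pi(x)$. Define

$$G_i(t,x)=\pi_i\Big[g_0(t,w(x))+\tfrac12(\|x\|-\varrho)_+^2\Big]+\sum_{\alpha\text{ owned by }i}g_\alpha(t,w(x)).$$

Property 2 and the gap bound are immediate. In every dimension, $\|\Pi\|\le3\varrho$, and the Jacobian of $\Pi$ is bounded by $C$ and is $C/\varrho$-Lipschitz. The gradients in Lemma 4 are bounded independently of $\varrho$ and $d$, so property 1 holds for large $\varrho$.

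Suppose that $\|\nabla G(t,x)\|\le\kappa/8$. Then $(\|x\|-\varrho)_+\le1+C\sup\|\nabla g\|$, which is at most $\kappa\varrho/32$ for large $\varrho$. Thus $\Pi$ is the identity near $x$, and $U^\top\nabla_xG=\nabla_wg+\mu w$ with $0\le\mu\le\kappa/32$. Lemma 4 gives $z_T>1$.

At any moment of the run, let $k\le T$ be maximal such that each of $\mathcal A_1,\dots,\mathcal A_k$ has touched weight above $1/4$. Call the columns of the touched locks and of $z_1,\dots,z_k$ *revealed*. Consider a surrogate oracle that first updates the revealed set and then answers with every other column replaced by zero.

The true and surrogate answers agree whenever all unrevealed coordinates of $w(x)$ have absolute value below $a_{\min}=\min_\alpha a_\alpha$. To see this, note that the live locks of the queried sample are revealed. In this region, $g_0$ can depend on an unrevealed coordinate only through $\Phi_s$ with $s>k$, and so only through gates $k+1,\dots,T$. Gate $k+1$ vanishes there because $\Gamma_{k+1}=0$. The later gates vanish because $\Psi_{s-1}=\Psi_s=0$.

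In the surrogate run, each query and the output are determined by the columns revealed earlier. Given those columns, every other column is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the probability that any unrevealed coordinate ever reaches $a_{\min}$ in absolute value is at most

$$\frac{9\varrho^2D(Q+1)}{a_{\min}^2(d-D)}.$$

This is below $1/100$ for large $d$. Outside this event the two runs coincide, and $z_T>1$ at the output forces $k=T$. Each lock belongs to at most $\tau_\alpha$ of the sets $\mathcal A_s$, so summing over $s$ gives (12). ∎

### A chain of hidden staircases

The second construction applies to the gradient oracle. One sample supplies a constant downward slope. Other samples restore the loss in short, steep rises and have zero gradient elsewhere.

**Lemma 6.** *Let $1\le m\le N/2$, let $P_1,\dots,P_m$ be positive integers, and fix a budget $Q$. There is a random sum $G$ with gap at most $C\sum_jP_j$ whose components, in random order, are:*

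- *a $CP_j$-smooth function for each $j\le m$;*
- *a $C$-smooth carrier, which is linear if $m=1$;*
- *$N-m-1$ zero functions.*

*For a universal $\gamma>0$, any algorithm that finds $\|\nabla G\|\le\gamma$ with probability at least $1/2$ using $Q$ gradient queries satisfies $Q+N\ge\frac N9\sum_jP_j$.*

*Proof. Construction.* The variables are $x_1\in\mathbb R$ and $x_2,\dots,x_m\in\mathbb R^d$. Draw independent uniform unit vectors $u_2,\dots,u_m$ and independent uniform phases $\vartheta_j\in[P_j]$. Put

$$\nu(x)=\frac1{10}\int_0^{\|x\|}\psi(r-5)\,dr,\qquad t_1=x_1,\qquad t_j=\langle u_j,x_j\rangle-\nu(x_j)\quad(j\ge2).$$

Let $\mathcal K_j$ consist of the integers congruent to $\vartheta_j$ modulo $P_j$, restricted to positive integers when $j\ge2$. The *rises* of stage $j$ are the intervals $[3k,3k+1]$ with $k\in\mathcal K_j$. Define

$$S_j(t)=3P_j\int_0^t\sum_{k\in\mathcal K_j}\psi'(v-3k)\,dv,\qquad B_j(t)=\sum_{k\in\mathcal K_j}\omega(t-3k).$$

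Fix $\kappa'\in(0,1/10]$ with $12\kappa'\|\omega'\|_\infty\le1/2$. The carrier and the stage functions are

$$G_0=-t_1+\sum_{j\ge2}\Big(\nu(x_j)-\int_0^{t_j}\psi(v-1)\,dv\Big),\qquad G_j=S_j(t_j)-3\kappa'B_j(t_j)\,\Phi(t_{j+1}/3).$$

The last term is omitted for $j=m$.

The smoothness claims hold because every $t_j$ has bounded gradient and Hessian. Each period of length $3P_j$ contains a rise of height $3P_j$, so $S_j(t)\ge t-CP_j$. Also $S_j\ge0$ for $j\ge2$, and $G(0)=0$. These facts give the gap bound.

*Stationary points.* We claim that $\|\nabla G\|\le\gamma:=\kappa'/2$ forces every $t_j$ into a rise. Outside the rises of stage $1$ we have $\partial G/\partial x_1\le-1/2$, which proves the claim for $j=1$.

Suppose that $t_{j-1}$ lies in a rise and $t_j$ does not. Then $B_{j-1}(t_{j-1})=1$, and

$$\nabla_{x_j}G=(1+\mu)\nabla\nu(x_j)-\mu u_j,\qquad \mu=\psi(t_j-1)+\kappa'\Phi'(t_j/3)+3\kappa'B_j'(t_j)\Phi(t_{j+1}/3),$$

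again without the last term if $j=m$.

If $t_j\ge2$, then $\mu\ge1/2$. The gradient has norm at least $\mu-(1+\mu)/10>\gamma$.

If $t_j<2$, then $B'_j(t_j)=0$ and $\mu\ge0$. Whenever $\nabla\nu(x_j)\ne0$, we have $\|x_j\|\ge5$ and

$$\langle u_j,x_j\rangle\le2+\|x_j\|/10\le\|x_j\|/2.$$

The angle between $\nabla\nu(x_j)$ and $u_j$ is then at least $60^\circ$. Hence $\|\nabla_{x_j}G\|\ge\frac{\sqrt3}2\max\{\|\nabla\nu(x_j)\|,\mu\}$. If $\|x_j\|\ge6$, the first entry of the maximum equals $1/10$. Otherwise $|t_j|\le7$ and $\mu\ge\kappa'$. Both cases give a norm above $\gamma$, which proves the claim.

*Counting queries.* Extend the algorithm by querying all $N$ samples at its output. A query *hits* stage $j$ if it addresses the sample holding $G_j$ and $t_j\in(3k-1,3k+2)$ for some $k\in\mathcal K_j$. Without a hit, $\nabla G_j=0$.

Define a surrogate oracle that keeps a current stage, initially $1$, and advances it whenever that stage is hit. After this update, it answers with $u_j$ replaced by zero for all stages beyond the current one. Its answer is correct if the true $t_j$ is at most $1$ for all those stages.

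A point chosen before stage $j$ becomes current is independent of $u_j$. Since $1+\nu(x)\ge\|x\|/10$, such a point has $t_j>1$ with probability at most $100/d$. For large $d$, with probability at least $0.99$ this happens at no query. On that event the two runs coincide, and a successful output implies that stage $m$ was reached. The extra queries then hit it. So the surrogate run hits every stage with probability at least $0.49$.

Let $Q_j$ count the surrogate queries made while stage $j$ is current. Condition on everything except the position and phase of $G_j$. This pair is uniform among $(N-m)P_j\ge NP_j/2$ candidates. Each query tests at most one candidate, and the holder of $G_j$ returns zero until the hit. Lemma 3 gives $\mathbb EQ_j\ge0.49\,NP_j/4\ge NP_j/9$. Finally, $\sum_jQ_j\le Q+N$. ∎

### Proof of Theorem 2

We prove four lower bounds and take their maximum. Steps 1–3 allow values, so they apply to both oracles.

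**Step 1: $\Omega(N)$.** On $\mathbb R$, take $f_i(x)=\ell_ix^2/2$. Add $bx$ to one uniformly random component, with $b$ uniform in $\{3,6,9,12\}$. The gap is at most $72/\Lambda\le1$. An algorithm with $Q\le N/8$ finds that component with probability at most $1/8$. Otherwise it returns a fixed point, which is correct for at most one value of $b$. Its success probability is at most $3/8$.

**Step 2: $\Omega(A)$.** Let $T=\lfloor c\Lambda\rfloor$, which is positive if $C_0$ is large. Put $\pi_i=\ell_i/\Lambda$. For $\ell_i>0$, put

$$a_i=(\ell_i/A)^{1/3},\qquad\tau_i=\lceil a_i/\pi_i\rceil.$$

Then $\sum_ia_i^2=1$. Give sample $i$ a lock of amplitude $a_i$ on each window $[j\tau_i,(j+1)\tau_i]$ with $0\le j<T/\tau_i$. At most three locks of a sample are live at once, so this is a lock system. In Lemma 5, $G_i$ is $C\pi_i$-smooth. After (11), its constant is at most $CT\pi_i\le\ell_i$ for small $c$.

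Samples with $a_i<\pi_i/4$ have $\tau_i=1$. Together they contribute at most $T\sum_i\pi_i^2/16\le T/16$ to (12).

Every other sample has $\tau_i\le5a_i/\pi_i$. One query to it contributes at most

$$3a_i^2\tau_i\le15a_i^3/\pi_i=15\Lambda/A.$$

Thus (12) requires $15Q\Lambda/A\ge3T/16$, which gives $Q=\Omega(A)$.

**Step 3: $\Omega(NH_{\rm val})$.** Write $H=H_{\rm val}$. By Step 1, we may assume that $H$ exceeds a large constant. By continuity, $\sum_i\min\{\ell_i^2/H^2,1\}=H$.

The $\lfloor N/2\rfloor$ largest terms of this sum total at least $H/3$. Group them greedily into sets with totals in $[1,2)$. This gives at least $H/12$ disjoint groups, each with $\sum\ell_i^2\ge H^2$. Let $T=\lfloor cH\rfloor\ge1$ and keep $T+1$ groups $\mathcal S_0,\dots,\mathcal S_T$.

For $i\in\mathcal S_0$, let $\pi_i=\ell_i/\sum_{i'\in\mathcal S_0}\ell_{i'}\le\ell_i/H$. Let all other shares be zero. For $s\ge1$, give each $i\in\mathcal S_s$ one lock with window $[s-1,s]$ and amplitude

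$$a_i=\ell_i\Big/\Big(\sum_{i'\in\mathcal S_s}\ell_{i'}^2\Big)^{1/2}\le\ell_i/H.$$

This is a lock system. After (11), $G_i$ has constant at most $CT\ell_i/H\le\ell_i$ for small $c$. At least half of the components are zero. Permute the components uniformly at random.

Let $Q_s$ count the queries with $t\in(s-2,s+1)$, so that $\sum_sQ_s\le3Q$. Fix $i\in\mathcal S_s$, and condition on $U$ and the positions of the other nonzero components. The position of $G_i$ is uniform among at least $N/2$ candidates, and $G_i$ answers like the zero function until its lock is touched. By Lemma 3, this lock is touched with probability at most $4\,\mathbb EQ_s/N$.

The left side of (12) therefore has expectation at most $12Q/N$. The success probability is at most $1/100+48Q/(NT)$, so $Q=\Omega(NH)$.

**Step 4: $\Omega(NH_{\rm grad})$ without values.** Write $H=H_{\rm grad}$, and fix a large universal constant $C_2$. By Step 1, we may assume $H\ge216\,C_2$. Then equality holds in the definition of $H$. Apply

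$$\min\{s^2,s\}\le C_2\min\{s^2,1\}+s\,\mathbf 1[s>C_2]$$

with $s=\ell_i/H$, and sum over $i$.

If $\sum_i\min\{\ell_i^2/H^2,1\}\ge H/(2C_2)$, then $H_{\rm val}\ge H/(2C_2)$ and Step 3 suffices. Otherwise the set $\mathcal V=\{i:\ell_i>C_2H\}$ satisfies

$$H^2/2\le\sum_{i\in\mathcal V}\ell_i\le H^2.$$

Let $m=\max\{1,\lfloor|\mathcal V|/2\rfloor\}$, and label the $m$ largest constants $\ell_1,\dots,\ell_m$. Their sum is at least $H^2/6$. Put $P_j=\lfloor\ell_j/(C_2H)\rfloor\ge1$. Then

$$\frac H{12C_2}\le\sum_jP_j\le\frac H{C_2}.$$

Apply Lemma 6 and (11). For large $C_2$, stage $j$ has constant at most $CP_jH/C_2\le\ell_j$. If $|\mathcal V|\ge2$, assign the carrier an unused constant from $\mathcal V$. This is admissible because $CH/C_2\le C_2H$. If $|\mathcal V|=1$, the carrier is linear, and any unused constant will do.

The instance thus belongs to $\mathcal F(\ell)$, and $Q+N\ge NH/(108C_2)$. Hence $Q\ge NH/(216C_2)$. ∎

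## Examples

We ran no numerical experiments. Instead we evaluate the bounds when $m$ samples have $\ell_i=a\ge1$ and the others have $\ell_i=0$. In this case $A=m^{3/2}a$.

- If $a\le m$, both pass numbers equal $(ma^2)^{1/3}$, and values do not help.
- If $a\ge m$, then $H_{\rm val}=m$ and $H_{\rm grad}=\sqrt{ma}$. With values, locating a sensitive sample costs a constant number of passes, however large its constant is. Without values, it costs order $\sqrt{a/m}$ passes.

| $(m,a)$ | PAGE, uniform | PAGE, importance | Optimal, gradients | Optimal, with values | Optimal, constants known |
|---|---|---|---|---|---|
| $(N,1)$ | $N^{3/2}$ | $N^{3/2}$ | $N^{3/2}$ | $N^{3/2}$ | $N^{3/2}$ |
| $(N^{1/4},N^{3/4})$ | $N^{15/8}$ | $N^{3/2}$ | $N^{3/2}$ | $N^{5/4}$ | $N^{9/8}$ |
| $(1,N)$ | $N^2$ | $N^{3/2}$ | $N^{3/2}$ | $N$ | $N$ |
| $(1,N^2)$ | $N^3$ | $N^{5/2}$ | $N^2$ | $N^2$ | $N^2$ |

Table 2: Orders of sample complexity. The two PAGE columns are published upper bounds. The last three columns are tight.

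## Conclusion

When the smoothness constants of the samples are unknown, every method must pay for order $H_{\rm grad}$ passes over the data, or order $H_{\rm val}$ passes if it observes the losses. A gradient table with one adaptive rate per sample pays no more than this, in addition to the cost $A$ that remains even when the constants are known. Our method assumes a bound on the initial gap and uses exact aggregation on a spanning tree, and our lower bounds use high dimension. Whether the same rates can be reached with one gossip exchange per iteration remains open.
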